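# The Limits of Distillation: Amortized Stein Variational Gradient Descent Can Fail on a Gaussian Target

Claude

*Autonomous unpublished manuscript*

## Abstract

Distillation trains a sampler by moving its samples along a vector field and regressing onto the result. Yi and Liu (2023) showed that distilling a Wasserstein gradient flow is gradient descent on the underlying divergence. In this paper, we show that this guarantee does not extend to the Stein gradient flow of the same divergence, whose distillation is amortized Stein variational gradient descent (SVGD). Take the standard full-rank Gaussian family with a Cholesky factor, in any dimension $n\ge3$. For every smooth radial kernel and every $K$, we construct an open set of Gaussian targets on which $\limsup_t \mathrm{KL}(q_t\|p)\ge K$ from almost every initialization. This happens although the family contains the target, expectations and regressions are exact, and the only nondegenerate stationary points are exact solutions. The result covers both a fixed bandwidth and the median heuristic. For analytic kernels with a fixed bandwidth, it also holds almost surely for the stochastic algorithm with any sufficiently large batch. In contrast, the target is always locally stable when $n\le2$, and an unconstrained scale matrix gives global convergence in every dimension.

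## 1 Introduction

Bayesian inference requires samples from a distribution $p$ whose density is known only up to a constant. Variational inference fits a parametric sampler $x=g(z;\theta)$ with law $q_\theta$, usually by minimizing the Kullback–Leibler (KL) divergence $\mathrm{KL}(q_\theta\|p)$. Particle methods instead transport samples along a vector field that decreases this divergence. Two such fields are widely used. One gives the Wasserstein gradient flow, and the other gives Stein variational gradient descent (Liu and Wang, 2016), which is the gradient flow of the KL divergence in a kernel geometry (Liu, 2017).

Distillation, also called amortization, turns a particle method into a training rule for a sampler. At each step, samples are moved a short distance along the field, and the sampler is regressed onto their new positions. Wang and Liu (2016) and Feng et al. (2017) proposed this for the Stein field, which can be evaluated without the density of $q_\theta$. Yi and Liu (2023) applied it to the Wasserstein field. They proved that the result is black-box variational inference (BBVI) with the path-derivative gradient, and they extended this identity to all $f$-divergences and to non-Gaussian families.

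Their result allows the divergence and the family to vary while the geometry stays fixed. We ask whether the geometry can vary too. A modest hope is that distilling the Stein flow at least recovers a Gaussian target within the Gaussian family. The table gives the answer.

| Gaussian target, Gaussian family | Unconstrained scale matrix | Cholesky factor |
|---|---|---|
| Distilled Wasserstein flow | converges (Lambert et al., 2022; Yi and Liu, 2023) | converges, by strong convexity (Domke, 2020) |
| Distilled Stein flow | converges (Proposition 2) | **arbitrarily large recurrent error (Theorem 1)** |

Our contributions are the following.

1. For $n\ge3$ and every $K$, we construct Gaussian targets on which amortized SVGD with a Cholesky factor has $\limsup \mathrm{KL}\ge K$ from almost every initialization (Theorem 1).
2. We prove the same bound for the stochastic algorithm, for all large batch sizes and all Robbins–Monro step sizes (Theorem 2).
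3. We locate the source of the failure. It is not a spurious stationary point, the instability needs three dimensions, and it disappears when the triangular constraint is removed (Propositions 2 and 3).

## 2 Background

This section recalls distillation and the two vector fields. Vectors are columns. We write $\mathbb L^n$ for the lower triangular $n\times n$ matrices and $\operatorname{tril}$ for the orthogonal projection onto $\mathbb L^n$.

### 2.1 Variational Inference by Distillation

Let $\phi_q:\mathbb R^n\to\mathbb R^n$ be a vector field that depends on a distribution $q$. One round of distillation with step size $\tau$ freezes the moved samples $x'=g(z;\theta)+\tau\phi_{q_\theta}(g(z;\theta))$. It then takes a unit gradient step from $\vartheta=\theta$ on the loss

$$l(\vartheta)=\tfrac12\,\mathbb E\,|g(z;\vartheta)-x'|^2. \tag{1}$$

This is the forward Euler scheme for the ordinary differential equation (ODE)

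$$\dot\theta=\mathbb E\big[\nabla_\theta g(z;\theta)^T\,\phi_{q_\theta}(g(z;\theta))\big]. \tag{2}$$

For the Wasserstein field $\phi_q=\nabla\log(p/q)$, the right side equals $-\nabla_\theta \mathrm{KL}(q_\theta\|p)$ (Yi and Liu, 2023, Section 4).

### 2.2 Stein Gradient Flows

Given a kernel $k$ and a bandwidth $h$, put $k_h=k(\cdot/h)$. The Stein field is

$$\phi_q(x)=\mathbb E_{y\sim q}\big[k_h(x-y)\nabla\log p(y)-\nabla k_h(x-y)\big]=\mathbb E_{y\sim q}\Big[k_h(x-y)\nabla\log\frac{p(y)}{q(y)}\Big]. \tag{3}$$

Equation (2) with this field is amortized SVGD in the limit of large batches and small steps. We study it for the sampler $x=\mu+Sz$ with $z\sim\mathcal N(0,I)$, whose covariance is $\Sigma=SS^T$.

**Assumption 1.** The kernel $k$ is smooth, radial, positive definite and nonconstant. The bandwidth $h$ is a smooth positive function of $S\neq0$ that depends only on $SS^T$.

We make this assumption throughout. It includes the Gaussian and inverse multiquadric kernels. It includes a fixed bandwidth, and also the median heuristic, in which $h$ is a constant times the median distance between two independent samples (Appendix A.1).

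## 3 Distilling the Stein Flow into the Gaussian Family

In this section, we compute the distilled flow and collect the cases in which it behaves well. The target is $p=\mathcal N(\mu_*,\Sigma_*)$, with precision $\Lambda=\Sigma_*^{-1}$ and Cholesky factor $L_*$. The proofs are in Appendix A.

### 3.1 The Unconstrained Scale Matrix

**Proposition 1.** *For independent $z,z'\sim\mathcal N(0,I)$, let*

$$\kappa(S)=\mathbb E\,k_h(S(z-z')),\qquad D(S)=-\mathbb E\,\nabla^2k_h(S(z-z')).$$

*These are smooth functions of $S\ne0$, with $\kappa>0$ and $D\succ0$. The matrix $D$ commutes with every orthogonal matrix that commutes with $\Sigma$. If $S$ is unconstrained, equation (2) for the Stein field is*

$$\dot\mu=-\kappa\Lambda(\mu-\mu_*),\qquad \dot S=(I-\Lambda SS^T)\,D\,S. \tag{4}$$

*If $S=L$ is constrained to $\mathbb L^n$, it is*

$$\dot\mu=-\kappa\Lambda(\mu-\mu_*),\qquad \dot L=\operatorname{tril}\big((I-\Lambda LL^T)\,D\,L\big). \tag{5}$$

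**Remark 1.** For both samplers, the loss (1) is quadratic with identity Hessian, so the gradient step minimizes it exactly. Hence (5) also describes the least-squares versions of amortized SVGD in Feng et al. (2017). Those versions do not depend on the coordinates used for $L$.

**Proposition 2.** *From every $\mu_0$ and every nonsingular $S_0$, the solution of (4) satisfies $\mathrm{KL}(q_t\|p)\le e^{-ct}\,\mathrm{KL}(q_0\|p)$, where $c>0$ may depend on the initial point.*

**Remark 2.** Let $H=\Lambda-\Sigma^{-1}$. The distilled Wasserstein field is $-HS$. It is the negative Euclidean gradient, and it is horizontal, meaning that $\dot SS^{-1}$ is symmetric (Yi and Liu, 2023, Proposition 2). The distilled Stein field is $-H\Sigma DS$, which in general has neither property. Proposition 2 holds because the two fields make an acute angle. Projection onto $\mathbb L^n$ need not keep that angle acute.

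### 3.2 The Cholesky Factor

It is convenient to whiten by the target. Put $T=L_*^{-1}L$. Left multiplication by $L_*^T$ maps the strictly upper triangular matrices onto themselves, so the second equation in (5) is equivalent to

$$\operatorname{tril}(G\dot T)=\operatorname{tril}\big((I-TT^T)MT\big),\qquad G=L_*^TL_*,\quad M=L_*^TDL_*. \tag{6}$$

In these coordinates,

$$\mathrm{KL}(q\|p)=\mathcal K(T)+\tfrac12(\mu-\mu_*)^T\Lambda(\mu-\mu_*),\qquad \mathcal K(T)=\tfrac12(\|T\|_F^2-n)-\sum_i\log|T_{ii}|,$$

with the value $+\infty$ when $T$ is singular. Changing the sign of a column of $L$ is a symmetry of (5). There are $2^n$ parameters with $q=p$, all related by these symmetries, and we call them the *exact solutions*.

**Proposition 3.** *Consider the Cholesky flow (5).*

1. *Its only stationary points with nonsingular $L$ are the exact solutions.*
2. *If $n\le2$, the exact solutions are locally exponentially stable for every Gaussian target.*
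3. *For the Gaussian kernel, they are locally exponentially stable in every dimension if $\Sigma_*$ has condition number below $3+2\sqrt2$.*

## 4 Failure of Distillation in Dimension Three and Above

We now show that the Cholesky flow can be repeatedly far from the target, by any prescribed amount. We first state the result and describe the construction, and then treat the stochastic algorithm.

### 4.1 A Lower Bound for the Distilled Flow

Let $[0,t_{\max})$ be the maximal forward interval of existence of a solution. For a fixed bandwidth, $t_{\max}=\infty$.

**Theorem 1.** *Let $n\ge3$ and $K>0$. There is a nonempty open set $\mathcal U_K$ of positive definite matrices with the following property. For every $\Sigma_*\in\mathcal U_K$, every $\mu_*$, and Lebesgue-almost every initialization $(\mu_0,L_0)$, the solution of (5) satisfies*

$$\limsup_{t\to t_{\max}}\ \mathrm{KL}(q_t\|p)\ \ge\ K .$$

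Instability of the exact solutions would give only some small positive lower bound, because a trajectory could circle them at a short distance. To reach an arbitrary $K$, we must exclude all other invariant behavior in the compact convex set

$$\Omega_K=\{T\in\mathbb L^n:\ T_{ii}>0\text{ for all }i,\ \ \mathcal K(T)\le K\}.$$

A matrix is *hyperbolic* if it has no eigenvalue on the imaginary axis. A *full orbit* is a solution defined for all $t\in\mathbb R$.

**Definition 1.** A zero $\theta_*$ of a smooth vector field is a *solitary saddle* in a compact set $\Omega$ if two conditions hold:

- The Jacobian at $\theta_*$ is hyperbolic and has an eigenvalue with positive real part.
- The constant solution $\theta_*$ is the only full orbit contained in $\Omega$.

We make $T=I$ a solitary saddle in two steps. The first works in dimension two, with a constant anisotropic matrix in place of $D$.

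**Lemma 1.** *For every $K>0$ there is $\alpha>0$ such that the following holds for all sufficiently small $\varepsilon>0$. The point $T=I$ is a solitary saddle in $\Omega_K$ for equation (6) with $n=2$ and the constant matrices*

$$G=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad M=\begin{pmatrix}(1+\alpha)\varepsilon^2&\varepsilon\\ \varepsilon&1\end{pmatrix}. \tag{7}$$

By Proposition 3, a radial kernel cannot produce this pair in dimension two. The second step produces it using one more dimension. If the first column of $L_*$ is much longer than the others, the remaining columns see the kernel only in the directions orthogonal to it.

**Lemma 2.** *Let $D$ be a smooth map from $\mathbb L^n\setminus\{0\}$ to the positive definite matrices. Let $\ell=(\ell_1,\ell')$ be a unit vector with $\ell_1>0$. Assume that for $s>0$, at the matrix with first column $s\ell$ and all other columns zero,*

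$$D=d_1(s)\,\ell\ell^T+d_2(s)\,(I-\ell\ell^T). \tag{8}$$

*Let $W_*\in\mathbb L^{n-1}$ have positive diagonal. Suppose that $I$ is a solitary saddle in $\Omega_K$ for the $(n-1)$-dimensional equation (6) with target factor $W_*$ and the constant matrix $D'=I-\ell'\ell'^T$. Then, for all sufficiently small $\delta>0$, the same is true of the $n$-dimensional equation (6) with the map $D$ and target factor*

$$L_*=\begin{pmatrix}\ell_1&0\\ \ell'&\delta W_*\end{pmatrix}.$$

The two lemmas and Theorem 1 are proved in Appendix C.

### 4.2 An Illustrative Example

For $n=3$, the construction gives the target with Cholesky factor

$$L_*=\begin{pmatrix}\ell_1&0&0\\ \ell_2&\delta&0\\ \ell_3&\delta&\delta\end{pmatrix},$$

where $\ell$ is a particular unit vector close to $(0,1,1)/\sqrt2$ and $\delta$ is small.

Let $a=T_{22}$. This is the conditional standard deviation of $x_2$ given $x_1$ under $q$, divided by its value under $p$. Let $w=T_{22}+T_{32}/\varepsilon$ and $\bar a=a+\varepsilon(w-a)$. The proof reduces the dynamics, up to controlled errors, to the planar system

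$$\dot w=\varepsilon\big[w(\bar aw-1)+\alpha\bar a(\bar a^2-1)\big],\qquad \dot{\bar a}=\varepsilon^3\alpha\,\bar a^2(\bar a-w).$$

The target is $(\bar a,w)=(1,1)$. For small $\alpha$, the fast variable $w$ has two branches of rest points, $w\approx1/\bar a$ and $w\approx0$. The first branch contains the target and repels. The second attracts, and on it $\dot{\bar a}>0$ whether $\bar a$ is too small or too large. The algorithm therefore keeps inflating a conditional variance past its correct value, until the trajectory leaves $\Omega_K$.

### 4.3 The Stochastic Algorithm

Sampling noise does not remove the failure. In the algorithm below, a fixed bandwidth is absorbed into $k$.

**Algorithm 1** (Amortized SVGD with a Cholesky factor). Given a batch size $N$ and step sizes $\tau_j$, repeat for $j=0,1,\dots$:

1. Draw fresh independent $z_1,\dots,z_N\sim\mathcal N(0,I)$ and set $x_i=\mu+Lz_i$.
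2. Compute $\hat\phi_i=\frac1N\sum_{i'}\big[k(x_i-x_{i'})\nabla\log p(x_{i'})-\nabla k(x_i-x_{i'})\big]$.
3. Update $\mu\leftarrow\mu+\frac{\tau_j}N\sum_i\hat\phi_i$ and $L\leftarrow L+\frac{\tau_j}N\sum_i\operatorname{tril}(\hat\phi_iz_i^T)$.

**Theorem 2.** *Let $k$ be real-analytic, let the bandwidth be fixed, and let $\Sigma_*$ lie in the set $\mathcal U_K$ constructed for Theorem 1. There is $N_0$ such that the following holds for all $N\ge N_0$. Suppose the step sizes are deterministic and positive, with $\sum\tau_j=\infty$ and $\sum\tau_j^2<\infty$. Suppose the initialization has a density and is independent of the batches. Then Algorithm 1 satisfies*

$$\limsup_{j\to\infty}\ \mathrm{KL}(q_j\|p)\ge K\qquad\text{almost surely.}$$

The bound does not decrease as $N$ grows. The proof is in Appendix D.

## 5 Related Works

**Distillation and amortized SVGD.** Feng et al. (2017) motivate amortized SVGD as a method resembling projected gradient descent for the KL divergence. It remains in use (Lee et al., 2026; Liu, Mackey and Oates, 2026). Chu et al. (2020) interpret BBVI as SVGD with a kernel induced by the sampler. Ratzlaff et al. (2021) compare amortized SVGD with a functional gradient taken with respect to the sampler, and report better empirical results for the latter. Caucheteux et al. (2026) study projected Wasserstein flows. Drifting models (Deng et al., 2026) use the loss (1) with other fields, which Franz et al. (2026) show are generally not conservative. Proposition 2 shows that a field that is not a gradient can still distill correctly, so such observations do not by themselves imply failure. We know of no earlier proof that amortized SVGD with exact expectations fails in a standard family containing the target.

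**Convergence of SVGD.** Convergence of the mean-field Stein flow is studied by Lu et al. (2019), and sharp local rates are given by Chizat et al. (2026). The closest positive result is that of T. Liu et al. (2023), who prove linear convergence of Gaussian SVGD with bilinear kernels. Proposition 2 is a routine extension of their Gaussian-target result to radial kernels. Variance collapse (Ba et al., 2022) is a known failure of SVGD that arises when there are too few particles for the dimension. Theorem 1 has infinitely many particles and applies in dimension three.

**Dynamical systems.** Our proofs use three classical ideas: separation of time scales (Fenichel, 1979), persistence of isolating neighborhoods (Conley, 1978), and the ODE method for stochastic approximation (Benaïm, 1999). Avoidance of unstable points by stochastic algorithms goes back to Pemantle (1990) and Brandière and Duflo (1996). We prove the versions we need, and quote only the stable manifold theorem.

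## 6 Discussion

The identity of Yi and Liu (2023) makes the distilled Wasserstein flow a descent method for the sampler. We have shown that the distilled Stein flow admits no bound on its asymptotic KL error that is uniform over Gaussian targets, even for a full-rank Gaussian sampler in dimension three. For Gaussian targets, the unconstrained scale matrix used by Yi and Liu is a remedy.

Several questions remain. Our targets are ill-conditioned, and we have not determined how the condition number must grow with $K$. We have not identified the attractor, and the positive result in dimension two is only local. The stochastic theorem does not cover adaptive optimizers or a bandwidth estimated from the batch.

## References

- Ba, J., Erdogdu, M., Ghassemi, M., Sun, S., Suzuki, T., Wu, D., Zhang, T. (2022). Understanding the variance collapse of SVGD in high dimensions. *ICLR*.
- Benaïm, M. (1999). Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*.
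- Brandière, O., Duflo, M. (1996). Les algorithmes stochastiques contournent-ils les pièges? *Ann. Inst. H. Poincaré Probab. Statist.* 32.
- Caucheteux, P., Bonet, C., Korba, A. (2026). A unifying view of variational generative Wasserstein flows. arXiv:2605.31369.
- Chizat, L., Colombo, M., Colombo, R., Fernández-Real, X. (2026). Quantitative local convergence of mean-field Stein variational gradient flow. arXiv:2605.09456.
- Chu, C., Minami, K., Fukumizu, K. (2020). The equivalence between Stein variational gradient descent and black-box variational inference. arXiv:2004.01822.
- Conley, C. (1978). *Isolated Invariant Sets and the Morse Index*. AMS.
- Deng, M., Li, H., Li, T., Du, Y., He, K. (2026). Generative modeling via drifting. arXiv:2602.04770.
- Domke, J. (2020). Provable smoothness guarantees for black-box variational inference. *ICML*.
- Feng, Y., Wang, D., Liu, Q. (2017). Learning to draw samples with amortized Stein variational gradient descent. *UAI*.
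- Fenichel, N. (1979). Geometric singular perturbation theory for ordinary differential equations. *J. Differential Equations* 31.
- Franz, L., Hoffmann, S., Weiland, T., Schölkopf, B., Martius, G. (2026). Drifting fields are not conservative. arXiv:2604.06333.
- Lambert, M., Chewi, S., Bach, F., Bonnabel, S., Rigollet, P. (2022). Variational inference via Wasserstein gradient flows. *NeurIPS*.
- Lee, J., et al. (2026). Aligning few-step generative models by amortizing sample-based variational inference. arXiv:2605.26552.
- Liu, Q. (2017). Stein variational gradient descent as gradient flow. *NeurIPS*.
- Liu, Q., Mackey, L., Oates, C. (2026). Probabilistic inference and learning with Stein's method. arXiv:2603.07467.
- Liu, Q., Wang, D. (2016). Stein variational gradient descent: a general purpose Bayesian inference algorithm. *NeurIPS*.
- Liu, T., Ghosal, P., Balasubramanian, K., Pillai, N. (2023). Towards understanding the dynamics of Gaussian–Stein variational gradient descent. *NeurIPS*.
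- Lu, J., Lu, Y., Nolen, J. (2019). Scaling limit of the Stein variational gradient descent: the mean field regime. *SIAM J. Math. Anal.* 51.
- Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Ann. Probab.* 18.
- Ratzlaff, N., Bai, Q., Fuxin, L., Xu, W. (2021). Generative particle variational inference via estimation of functional gradients. arXiv:2103.01291.
- Wang, D., Liu, Q. (2016). Learning to draw samples: with application to amortized MLE for generative adversarial learning. arXiv:1611.01722.
- Yi, M., Liu, S. (2023). Bridging the gap between variational inference and Wasserstein gradient flows. arXiv:2310.20090.

# Appendix

## A The Distilled Flow

### A.1 Proof of Proposition 1

By Bochner's theorem, $k_h(x)=\int\cos(\xi^Tx)\,\nu_h(d\xi)$ for a finite, orthogonally invariant measure $\nu_h$. This measure is not concentrated at $0$, because $k$ is nonconstant. It has all moments, because $k$ is smooth. In particular, all derivatives of $k$ are bounded, so $\kappa$ and $D$ are smooth. Since $S(z-z')\sim\mathcal N(0,2\Sigma)$,

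$$\kappa=\int e^{-\xi^T\Sigma\xi}\,\nu_h(d\xi),\qquad D=\int\xi\xi^Te^{-\xi^T\Sigma\xi}\,\nu_h(d\xi). \tag{9}$$

This gives the positivity and the commutation property.

Let $S$ be nonsingular and $y=\mu+Sz'$. Then $\nabla\log(p/q)(y)=-\Lambda(\mu-\mu_*)-HSz'$, where $H=\Lambda-\Sigma^{-1}$. Write $\psi=k_h(S(z-z'))$. It is even in $(z,z')$, so $\mathbb E[\psi z]=\mathbb E[\psi z']=0$. Gaussian integration by parts in $z$ and $z'$ gives $\mathbb E[\psi z'z^T]=S^TDS$. Hence

$$\mathbb E\,\phi_q(x)=-\kappa\Lambda(\mu-\mu_*),\qquad \mathbb E[\phi_q(x)z^T]=-H\Sigma DS=(I-\Lambda\Sigma)DS.$$

The formulas extend to singular $S\neq0$ by continuity, using the first expression in (3). They give (4), and projecting the second onto $\mathbb L^n$ gives (5). ∎

**The median heuristic.** Let $F_n$ be the $\chi^2_n$ distribution function and let $\omega$ be uniform on the unit sphere. Then

$$\mathbb P\big(|S(z-z')|^2\le r\big)=\mathbb E\,F_n\big(r/(2|S\omega|^2)\big).$$

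The function $(r,t)\mapsto F_n(r/2t)$, extended by $1$ for $t\le0$, is smooth on $\{r>0\}$. So this probability is smooth in $(r,S)$, and its derivative in $r$ is positive when $S\ne0$. By the implicit function theorem, the median is smooth in $S\neq0$.

### A.2 Proof of Proposition 2

The gradient of the KL divergence in $S$ is $HS$. Along (4),

$$\frac{d}{dt}\mathrm{KL}(q_t\|p)=-\kappa\,|\Lambda(\mu-\mu_*)|^2-\operatorname{tr}(H\Sigma D\Sigma H)\le0.$$

The solution therefore stays in the initial sublevel set, which is compact and contains only nonsingular $S$. On this set, $\kappa$ and the smallest eigenvalue of $\Sigma D\Sigma$ are bounded below. Also $\mathrm{KL}\le C(|\Lambda(\mu-\mu_*)|^2+\|H\|_F^2)$ there, since the divergence is a smooth function of $(\mu,H)$ that vanishes to second order at $(\mu_*,0)$. Grönwall's inequality gives the claim. ∎

### A.3 Proof of Proposition 3

*Part 1.* At a stationary point, $\mu=\mu_*$ and $(I-TT^T)MT$ is strictly upper triangular. Multiplying on the left by $T^T$ shows that $(I-T^TT)\,T^TMT$ is strictly upper triangular, hence nilpotent. Since $T^TMT\succ0$, this matrix is also similar to a symmetric matrix. So it is zero, and $T^TT=I$.

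*Part 2.* The Jacobian at an exact solution is block diagonal, and its mean block $-\kappa\Lambda$ is stable. With $T=I+X$, the linearization of (6) is

$$\operatorname{tril}\big(G\dot X+(X+X^T)M\big)=0, \tag{10}$$

where $M$ is evaluated at the target. For $n=1$ this is stable. For $n=2$, use the coordinates $(X_{11},X_{21},X_{22})$, and write $G=(g_{ij})$ and $M=(m_{ij})$. The eigenvalues are the roots of

$$\det\begin{pmatrix}\lambda g_{11}+2m_{11}&\lambda g_{12}+m_{12}&0\\ \lambda g_{12}&\lambda g_{22}+m_{11}&2m_{12}\\0&m_{12}&\lambda g_{22}+2m_{22}\end{pmatrix}=c_3\lambda^3+c_2\lambda^2+c_1\lambda+c_0,$$

where

$$\begin{aligned}
c_3&=g_{22}\det G,\\
c_2&=2m_{22}\det G+g_{22}\big(m_{11}(g_{11}+2g_{22})-g_{12}m_{12}\big),\\
c_1&=2g_{11}\det M+2g_{22}m_{11}^2+2m_{22}(2g_{22}m_{11}-g_{12}m_{12}),\\
c_0&=4m_{11}\det M.
\end{aligned} \tag{11}$$

In an eigenbasis of $\Sigma_*$ with eigenvalues $\sigma_1\ge\sigma_2$, the matrix $D$ is diagonal. Symmetrizing (9) under $\xi_1\leftrightarrow\xi_2$ gives

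$$D_{11}-D_{22}=\tfrac12\int(\xi_1^2-\xi_2^2)\big(e^{-\sigma_1\xi_1^2-\sigma_2\xi_2^2}-e^{-\sigma_1\xi_2^2-\sigma_2\xi_1^2}\big)\,\nu_h(d\xi)\le0,$$

with equality if $\sigma_1=\sigma_2$. Hence $D=\alpha_0\Sigma_*^{-1}+\beta_0I$ with $\alpha_0\ge0$, and $M=\alpha_0I+\beta_0G$.

It follows that $g_{12}m_{12}=\beta_0g_{12}^2\le g_{22}m_{11}$. This is immediate if $\beta_0<0$, and follows from $g_{12}^2\le g_{11}g_{22}$ otherwise. Therefore

$$c_2\ge g_{22}m_{11}\operatorname{tr}G,\qquad c_1\ge2\det M\operatorname{tr}G.$$

All four coefficients are positive, and $(\operatorname{tr}G)^2\ge4\det G$ gives $c_1c_2\ge2c_0c_3$. The Routh–Hurwitz criterion gives stability.

*Part 3.* For $k(x)=e^{-|x|^2/2}$, formula (9) gives $D\propto(h^2I+2\Sigma_*)^{-1}$. The eigenvalues of $M$ are proportional to $\sigma_i/(h^2+2\sigma_i)$, so the condition number of $M$ is at most that of $\Sigma_*$. Thus $M=m(I+E)$ with $m>0$ and $\|E\|_{\rm op}<1/\sqrt2$.

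Put $Y=X+X^T$. Then $\langle X,Y\rangle=\frac12\|Y\|_F^2$, and $\|X\|_F\le\|Y\|_F/\sqrt2$ because $X$ is triangular. By (10), for $X\ne0$,

$$\frac d{dt}\tfrac12\|L_*X\|_F^2=-\langle X,YM\rangle\le-m\Big(\frac12-\frac{\|E\|_{\rm op}}{\sqrt2}\Big)\|Y\|_F^2<0. \qquad ∎$$

## B Bounded Solutions

We write $\|u\|_\infty=\sup_{t\in\mathbb R}|u(t)|$.

**Lemma 3.**

1. *Let $A$ be hyperbolic, and let $\gamma:\mathbb R\to\mathbb R$ be continuous with $\inf\gamma>0$. Every bounded solution on $\mathbb R$ of $\dot u=\gamma(t)(Au+r(t))$ satisfies $\|u\|_\infty\le C_A\|r\|_\infty$, where $C_A$ depends only on $A$.*
2. *Let $J_0$ be block triangular with hyperbolic diagonal blocks. There is $\eta>0$ with the following property. If $\|E\|<\eta$ and $\Gamma$ is block diagonal with positive scalar blocks, then $\Gamma(J_0+E)$ is hyperbolic and has as many eigenvalues with positive real part as $J_0$.*
3. *Let $\theta_*$ be a solitary saddle of $F$ in $\Omega$. There is $C$ such that every $C^1$ curve $\theta:\mathbb R\to\Omega$ satisfies $\|\theta-\theta_*\|_\infty\le C\|\dot\theta-F(\theta)\|_\infty$.*

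*Proof.* For part 1, change time so that $\gamma=1$. Let $\Pi_s$ and $\Pi_u$ be the stable and unstable projections of $A$. Variation of constants and boundedness of $u$ give

$$u(t)=\int_{-\infty}^te^{(t-t')A}\Pi_sr(t')\,dt'-\int_t^\infty e^{(t-t')A}\Pi_ur(t')\,dt'.$$

Both kernels decay exponentially, which proves the bound.

For part 2, apply part 1 one block at a time. Every bounded solution of $\dot u=\Gamma(J_0u+r)$ then satisfies $\|u\|_\infty\le C\|r\|_\infty$, with $C$ independent of $\Gamma$. An imaginary eigenvalue of $\Gamma(J_0+E)$ would give a nonzero bounded solution with $r=Eu$. This is impossible if $\|E\|<1/C$. The number of unstable eigenvalues is therefore constant along $\Gamma(J_0+tE)$ for $0\le t\le1$.

For part 3, let $r=\dot\theta-F(\theta)$. We first claim that $\|\theta-\theta_*\|_\infty\to0$ as $\|r\|_\infty\to0$, uniformly over curves. Otherwise, time shifts and the Arzelà–Ascoli theorem would produce a full orbit in $\Omega$ other than $\theta_*$. Part 1, applied to the Jacobian at $\theta_*$, gives

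$$\|\theta-\theta_*\|_\infty\le C\big(\|r\|_\infty+\|\theta-\theta_*\|_\infty^2\big).$$

By the claim, the quadratic term can be absorbed when $\|r\|_\infty$ is below a fixed threshold. Above that threshold, the bound holds because $\Omega$ is bounded. ∎

## C Construction of the Target

### C.1 Proof of Lemma 1

Write $T=\begin{pmatrix}a&0\\b&c\end{pmatrix}$. Choose $R\ge1$ such that $a,c\in[1/R,R]$ and $|b|\le R$ on $\Omega_K$, and set $\alpha=1/(128R^4)$. All constants below depend only on $R$.

**The Jacobian.** Substituting (7) in (11) gives

$$c_3=1,\qquad c_1=-2\varepsilon+O(\varepsilon^2)<0,\qquad c_0=4\alpha(1+\alpha)\varepsilon^4>0.$$

Zero is not a root. At $\lambda=i\omega$ with real $\omega\neq0$, the imaginary part of the polynomial is $\omega(c_1-\omega^2)\ne0$. So the Jacobian is hyperbolic. Since $c_1<0<c_3$, the roots cannot all have negative real part.

**The equations.** Define

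$$w=a+b/\varepsilon,\qquad \bar a=a+b=a+\varepsilon(w-a),\qquad u=c^2-1+\varepsilon^2w(w-a),$$

$$\Phi(a,w)=w(aw-1)+\alpha a(a^2-1),\qquad \Psi(a,w)=\alpha a^2(a-w).$$

We have $M=\mathbf m\mathbf m^T+\alpha\varepsilon^2e_1e_1^T$ with $\mathbf m=(\varepsilon,1)^T$. Moreover, $\mathbf m^TT=(\varepsilon w,c)$ and $(TT^T-I)\mathbf m=(\varepsilon(aw-1),u)^T$. So $f=(TT^T-I)MT$ has the entries

$$f_{11}=\varepsilon^2\Phi,\qquad f_{21}=\varepsilon wu-\varepsilon^3\Psi,\qquad f_{22}=cu,$$

with $\Phi$ and $\Psi$ evaluated at $(a,w)$. Equation (6) reads $2\dot a+\dot b=-f_{11}$, $\dot a+\dot b=-f_{21}$ and $\dot c=-f_{22}$. Hence $\dot a=f_{21}-f_{11}$, and

$$\begin{aligned}
\dot c&=-cu,\\
\dot w&=(1-\varepsilon)\varepsilon\Phi-(2-\varepsilon)(wu-\varepsilon^2\Psi),\\
\dot{\bar a}&=-\varepsilon wu+\varepsilon^3\Psi .
\end{aligned} \tag{12}$$

Fix a full orbit in $\Omega_K$ and put $e=\|a-1\|_\infty+\|w-1\|_\infty$, which is finite. We show that $e=0$.

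**Step 1: $w$ is bounded uniformly in $\varepsilon$.** By (12), the bounded function $\omega=wc^{\varepsilon-2}$ satisfies

$$\dot\omega=\varepsilon c^{\varepsilon-2}\big[(1-\varepsilon)\Phi+(2-\varepsilon)\varepsilon\Psi\big].$$

The bracket is a quadratic in $w$. Its leading coefficient is at least $1/(2R)$, and its other coefficients are bounded. So there is $C_0$ such that $\dot\omega\ge\varepsilon$ whenever $|\omega|\ge C_0$. A value $\omega>C_0$ would make $\omega$ unbounded in forward time, and a value $\omega<-C_0$ would make it unbounded in backward time. Thus $w=O(1)$ and $e=O(1)$. For small $\varepsilon$, it follows that $\bar a\in[1/(2R),2R]$.

**Step 2: $u$ is negligible.** Both $\Phi$ and $\Psi$ vanish at $(1,1)$, so they are $O(e)$. Hence $|\dot w|+|\dot a|=O(|u|+\varepsilon e)$, and

$$\dot u=-2c^2u+O(\varepsilon^2|u|+\varepsilon^3e).$$

Lemma 3(1) gives $\|u\|_\infty=O(\varepsilon^3e)$. Also $a=\bar a+O(\varepsilon e)$. Substituting in (12),

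$$\dot w=\varepsilon\big[\Phi(\bar a,w)+O(\varepsilon e)\big],\qquad \dot{\bar a}=\varepsilon^3\big[\Psi(\bar a,w)+O(\varepsilon e)\big]. \tag{13}$$

**Step 3: the orbit avoids the attracting branch.** Put $w_0=1/(4R)$. For $\bar a\in[1/(2R),2R]$,

$$\Phi(\bar a,w_0)\le-\frac1{8R}+8\alpha R^3=-\frac1{16R}. \tag{14}$$

Suppose $w\le w_0$ at some time. For small $\varepsilon$, (13) and (14) show that $w\le w_0$ at all later times. At those times $\Psi(\bar a,w)\ge\alpha/(16R^3)$, so $\dot{\bar a}$ is bounded below by a positive number. This contradicts the boundedness of $\bar a$. Hence $w>w_0$ at all times.

**Step 4: the orbit is constant.** By (14), the quadratic $\Phi(\bar a,\cdot)$ has simple roots $w_-(\bar a)<w_0<w_+(\bar a)$. They are smooth on $[1/(2R),2R]$, and $w_+(1)=1$. Put $\eta=w-w_+(\bar a)$. Since $\dot{\bar a}=O(\varepsilon^3e)$,

$$\dot\eta=\varepsilon\big[\bar a\,(w-w_-(\bar a))\,\eta+O(\varepsilon e)\big].$$

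By Step 3, the factor $\bar a(w-w_-(\bar a))$ is bounded below by a positive constant. Lemma 3(1) gives $\|\eta\|_\infty=O(\varepsilon e)$.

Next, $\Phi(\bar a,\bar a)=(1+\alpha)\bar a(\bar a^2-1)$ also equals $\bar a(\bar a-w_-)(\bar a-w_+)$, and $\bar a>w_0>w_-$. Solving for $\bar a-w_+$ and substituting in (13),

$$\dot{\bar a}=\varepsilon^3\Big[\frac{\alpha(1+\alpha)\bar a^2(\bar a+1)}{\bar a-w_-(\bar a)}\,(\bar a-1)+O(\varepsilon e)\Big].$$

The fraction is bounded below by a positive constant, so Lemma 3(1) gives $\|\bar a-1\|_\infty=O(\varepsilon e)$.

Since $a=\bar a+O(\varepsilon e)$ and $w=w_+(\bar a)+\eta$, these bounds give $e\le C\varepsilon e$. For small $\varepsilon$, this forces $e=0$. Then $a=w=1$, $b=0$ and $u=0$, so $c=1$ and $T=I$. ∎

### C.2 Proof of Lemma 2

**Coordinates.** Let

$$B=\begin{pmatrix}0\\W_*\end{pmatrix},\qquad \beta=B^T\ell,\qquad P=I-\ell\ell^T,\qquad M'=B^TPB=W_*^TD'W_*\succ0,$$

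so that $L_*=(\ell,\delta B)$. Write

$$T=\begin{pmatrix}\rho&0\\ \delta y&U\end{pmatrix},\qquad L=L_*T=(v,\ \delta BU),\qquad v=\rho\ell+\delta^2By.$$

Put $s=\ell^Tv=\rho+\delta^2\beta^Ty$, and note that $B^TPv=\delta^2M'y$.

Let $Z=(I-\Lambda LL^T)D$. The rows of the identity $L_*^T\Lambda L=T$ give $\ell^T\Lambda LL^T=\rho v^T$ and $B^T\Lambda LL^T=yv^T+UU^TB^T$. Therefore

$$\ell^TZ=(\ell-\rho v)^TD,\qquad B^TZ=QD,\quad\text{where }Q=(I-UU^T)B^T-yv^T.$$

The first column of $L$ is unconstrained, so $\dot v=Zv$. The last $n-1$ rows of $Z$ are $W_*^{-T}B^TZ$. Thus $\dot L=\operatorname{tril}(ZL)$ is exactly

$$\begin{aligned}
\dot s&=(\ell-\rho v)^TDv,\\
\delta^2M'\dot y&=QDv-\beta\dot s,\\
W_*\dot U&=\operatorname{tril}\big(W_*^{-T}QDBU\big).
\end{aligned} \tag{15}$$

**The limit $\delta=0$.** On compact sets with $s>0$, the right sides of (15) are smooth in $(s,y,U,\delta)$ near $\delta=0$. At $\delta=0$ we have $\rho=s$ and $v=s\ell$, and $D$ is given by (8). The first two right sides then equal $d_1s(1-s^2)$ and $-d_1s^2\zeta$, where

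$$\zeta=y-s^{-1}(s^2I-UU^T)\beta.$$

If in addition $s=1$ and $\zeta=0$, then $Q=(I-UU^T)B^TP$. The third equation becomes $\dot U=F(U)$, where

$$F(U)=d_2(1)\,W_*^{-1}\operatorname{tril}\big(W_*^{-T}(I-UU^T)M'U\big).$$

This is the $(n-1)$-dimensional equation in the hypothesis, with time rescaled by $d_2(1)>0$. In the coordinates $(s,\zeta,U)$, system (15) therefore has the form

$$\begin{aligned}
\dot s&=d_1(s)\,s(1-s^2)+\delta R_1,\\
\delta^2\dot\zeta&=-d_1(s)\,s^2M'^{-1}\zeta+\delta R_2,\\
\dot U&=F(U)+R_0(s,\zeta,U)+\delta R_3.
\end{aligned} \tag{16}$$

Here $R_0$ is smooth with $R_0(1,0,U)=0$. The functions $R_1,R_2,R_3$ are smooth in $(s,\zeta,U,\delta)$. They vanish at $(s,\zeta,U)=(1,0,I)$, because this point is stationary for every $\delta>0$.

**The Jacobian.** By (16), the Jacobian at this point is $\Gamma(J_0+O(\delta))$ with $\Gamma=\operatorname{diag}(1,\delta^{-2}I,I)$. The matrix $J_0$ is block triangular, with diagonal blocks $-2d_1(1)$, $-d_1(1)M'^{-1}$ and $\nabla F(I)$. By Lemma 3(2), for small $\delta$ the Jacobian is hyperbolic and has an unstable eigenvalue.

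**Full orbits.** Fix a full orbit in $\Omega_K$. Constants below do not depend on the orbit or on small $\delta$.

Along the orbit, $\rho$ is bounded above and away from zero, and $\delta y$ is bounded. Also $U\in\Omega_K$, since $\mathcal K(U)\le\mathcal K(T)$. Hence $L=(\rho\ell,0)+O(\delta)$. So $D$, $v$ and $\dot s$ are bounded, while $s$ and $v^TDv$ are bounded away from zero. The second equation in (15) reads

$$\delta^2M'\dot y=-(v^TDv)\,y+O(1).$$

Lemma 3(1) gives $y=O(1)$. The orbit thus stays in a fixed compact set in the coordinates $(s,\zeta,U)$.

Put $e=\|s-1\|_\infty+\|\zeta\|_\infty+\|U-I\|_\infty$. Then $R_1,R_2,R_3$ are $O(e)$. Lemma 3(1), applied to the first two equations of (16), gives

$$\|s-1\|_\infty+\|\zeta\|_\infty=O(\delta e).$$

The third equation now gives $\|\dot U-F(U)\|_\infty=O(\delta e)$, and Lemma 3(3) gives $\|U-I\|_\infty=O(\delta e)$. Thus $e\le C\delta e$, and $e=0$ for small $\delta$. ∎

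### C.3 Proof of Theorem 1

**One target.** Take $G$ and $M$ from Lemma 1, and let $W_*=\begin{pmatrix}1&0\\1&1\end{pmatrix}$, so that $W_*^TW_*=G$. Divide $W_*^{-T}MW_*^{-1}$ by its largest eigenvalue and call the result $D'$. This only rescales time in (6). The matrix $D'$ is $2\times2$ and positive definite with largest eigenvalue $1$, so $D'=I-\ell'\ell'^T$ for some $|\ell'|<1$. Put $\ell=(\sqrt{1-|\ell'|^2},\ell')$.

The map $D$ of Proposition 1 satisfies (8) for every $\ell$, by its commutation property. The constant map $D\equiv I$ also satisfies (8).

For $n=3$, Lemma 2 gives a target for which $I$ is a solitary saddle in $\Omega_K$. For $n>3$, first apply Lemma 2 in dimension three with $D\equiv I$. Then apply it repeatedly with $\ell=e_1$, for which $D'=I$. Use $D\equiv I$ in the intermediate dimensions and the kernel's map $D$ in dimension $n$.

**An open set of targets.** In the coordinate $T$, the vector field $F$ of (6) depends smoothly on $L_*$ and always vanishes at $I$. For a nearby target, the new field satisfies $|\tilde F(T)-F(T)|\le\eta|T-I|$ on $\Omega_K$, with $\eta$ as small as we like. By Lemma 3(3), a full orbit of $\tilde F$ in $\Omega_K$ has $\|T-I\|_\infty\le C\eta\|T-I\|_\infty$, so it equals $I$. The condition on the Jacobian is also open. Let $\mathcal U_K$ be the resulting open set of covariances.

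**The mean and the signs.** The set $\Theta_K=\{(\mu,L):\mathrm{KL}\le K\}$ is compact. It has $2^n$ components, related by column sign changes. Along a full orbit in $\Theta_K$, Lemma 3(1) forces $\mu=\mu_*$. The equation for $L$ does not involve $\mu$, and the mean contributes the stable block $-\kappa\Lambda$ to the Jacobian. Thus each exact solution is a solitary saddle of (5) in its component of $\Theta_K$.

**Conclusion.** Suppose $\limsup_{t\to t_{\max}}\mathrm{KL}(q_t\|p)<K$. Then the solution eventually stays in one component of $\Theta_K$, and $t_{\max}=\infty$. Its limit set is a nonempty union of full orbits in that component, so the solution converges to an exact solution.

The stable manifold theorem states that the points converging to a hyperbolic zero of a smooth vector field form an immersed submanifold. Its dimension is the number of eigenvalues with negative real part. Here that number is less than the ambient dimension, so these points have Lebesgue measure zero. This proves the theorem.

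Finally, for a fixed bandwidth, $D$ is smooth and bounded on all of $\mathbb L^n$, and

$$\frac d{dt}\tfrac12\|L\|_F^2=\operatorname{tr}(L^TDL)-\operatorname{tr}(L^T\Lambda L\,L^TDL)\le C\|L\|_F^2.$$

So $t_{\max}=\infty$ in that case. ∎

## D Proof of Theorem 2

Write Algorithm 1 as $\theta_{j+1}=\theta_j+\tau_j\hat F(\theta_j,\mathbf z_j)$, where $\theta=(\mu,L)$ and $\mathbf z_j$ is the $j$-th batch. Let $F$ be the vector field of (5).

The map $\hat F$ is an average of $N^2$ terms, one for each pair $(i,i')$. On compact sets of $\theta$, each term and its first two $\theta$-derivatives are bounded by a polynomial in $|z_i|$ and $|z_{i'}|$. The terms with $i\ne i'$ have mean $F$. Hence, on compact sets, $F_N=\mathbb E\hat F$ equals $F+O(1/N)$ in $C^1$, and the $C^2$ norm of $\hat F$ has second moment bounded uniformly in $N$. We take $N\ge2$.

**Step 1: every iterate has a density.** Fix $\tau>0$. The function $\det(I+\tau\nabla_\theta\hat F)$ is real-analytic in $(\theta,\mathbf z)$. We check that it is not identically zero.

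Fix points $x_1,\dots,x_N$, and take $\mu=0$, $L=I/\eta$ and $z_i=\eta x_i$. As $\eta\to0$, the Jacobian $\nabla_\theta\hat F$ tends to $\operatorname{diag}(-\bar k\Lambda,0)$, where $\bar k=N^{-2}\sum_{i,i'}k(x_i-x_{i'})$. As the points vary, $\bar k$ ranges over a nontrivial interval. So we can arrange that $\det(I-\tau\bar k\Lambda)\ne0$.

The determinant therefore vanishes only on a null set. For almost every batch, the update map is a local diffeomorphism outside a null set, so the preimage of a null set is null. By induction, each $\theta_j$ has a density.

**Step 2: the iterates cannot stay near an exact solution.** Let $\theta_*$ be an exact solution and $J=\nabla F(\theta_*)$. Split the parameter space into the unstable and stable subspaces of $J$, and write $\xi=\xi^u+\xi^s$. Choose inner products on these subspaces and $\lambda>0$ such that, for all small $\Delta>0$,

$$|(I+\Delta J)\xi^u|\ge(1+3\lambda\Delta)|\xi^u|,\qquad |(I+\Delta J)\xi^s|\le|\xi^s|.$$

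Use the norm $\max(|\xi^u|,|\xi^s|)$. Every matrix within $\lambda\Delta$ of $I+\Delta J$ maps the cone $\{|\xi^u|\ge|\xi^s|\}$ into itself, and it expands vectors in this cone by at least $1+2\lambda\Delta$.

Let $B_r$ be the closed ball of radius $r\le1$ about $\theta_*$. Consider two runs that use the same batches and stay in $B_r$ from some step on. Their difference satisfies $\xi_{j+1}=(I+\tau_jA_j)\xi_j$, where

$$\|A_j\|\le b_j,\qquad \|A_j-\hat J_j\|\le rb_j.$$

Here $\hat J_j=\nabla_\theta\hat F(\theta_*,\mathbf z_j)$, and $b_j$ is the $C^2$ norm of $\hat F(\cdot,\mathbf z_j)$ on $B_1$. The pairs $(\hat J_j,b_j)$ are independent and identically distributed. Since $\sum\tau_j^2<\infty$, the series $\sum\tau_j(\hat J_j-\mathbb E\hat J_j)$ and $\sum\tau_j(b_j-\mathbb Eb_j)$ converge almost surely.

Partition the indices into consecutive blocks whose step sums tend to $\Delta\le1$. Expanding the ordered product over one block to first order gives

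$$\Big\|\prod_j(I+\tau_jA_j)-(I+\Delta J)\Big\|\le C\Delta\,(\Delta+r+1/N)+o(1).$$

The constant $C$ does not depend on $N$ or on the step sizes. The $o(1)$ term does not depend on the two runs, and it tends to zero almost surely along the blocks. Fix $\Delta$, $r$ and $N_0$ such that $C(\Delta+r+1/N_0)<\lambda$. For $N\ge N_0$, almost surely, all late blocks then preserve and expand the cone.

Let $\mathcal S_j$ be the closed set of points whose run, started at step $j$, stays in $B_r$ forever. Suppose $j$ begins a sufficiently late block. Then two distinct points of $\mathcal S_j$ cannot differ by a vector in the cone, since their runs would separate without bound. So $\mathcal S_j$ meets each translate of the unstable subspace at most once, and it is null by Fubini's theorem.

The set $\mathcal S_j$ depends only on $\mathbf z_j,\mathbf z_{j+1},\dots$, which are independent of $\theta_j$. By Step 1, the event that $\mathcal S_j$ is null and contains $\theta_j$ has probability zero. Taking a union over $j$, the probability that the iterates eventually stay in $B_r$ is zero. We choose $r$ and $N_0$ to work for all $2^n$ exact solutions, with the balls disjoint.

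**Step 3: staying in $\Theta_K$ forces the iterates into one of these balls.** The martingale

$$\sum_j\tau_j\,\mathbf 1_{\{\theta_j\in\Theta_K\}}\big(\hat F(\theta_j,\mathbf z_j)-F_N(\theta_j)\big)$$

is bounded in $L^2$, so it converges almost surely. Work on the event that it converges and that $\theta_j\in\Theta_K$ for all large $j$. Then $\theta_{j+1}-\theta_j\to0$.

Interpolate the iterates linearly at the times $\sum_{i<j}\tau_i$. On bounded time windows, late shifts of this curve satisfy the integral equation of $F_N$ up to errors that tend to zero. By the Arzelà–Ascoli theorem, every limit point of $(\theta_j)$ lies on a full orbit of $F_N$ in $\Theta_K$.

By Appendix C.3 and Lemma 3(3), such an orbit stays within $C/N$ of an exact solution. Increase $N_0$ so that $C/N_0<r$. The iterates then eventually stay in one of the balls $B_r$, which has probability zero by Step 2. Almost surely, therefore, $\mathrm{KL}(q_j\|p)>K$ for infinitely many $j$. ∎
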